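\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\endpf{\hfill$\Box$\medskip}
\def\cT{{\mathcal T}}
\def\cE{{\mathcal E}}
\def\cM{{\mathcal M}}
\allowdisplaybreaks

\begin{document}

\title{\bf Uniform Null Controllability without Filtering for Finite Difference Approximations of Some Degenerate Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the standard three-point scheme for $w_{tt}-(x^\alpha w_x)_x=0$ on $(0,1)$, with a control at $x=1$. For $\alpha=0$ and a uniform mesh, the cost of null controls is known to blow up as the mesh is refined, whatever the control time. We prove that degeneracy removes this obstruction. For $0<\alpha<2$ there is an explicit time $T_*$ such that the cost stays bounded if $T>T_*$ and grows exponentially if $T<T_*$. No filtering or numerical viscosity is used. For $T>T_*$, the discrete controls of minimal norm converge strongly whenever the data do. The time $T_*$ equals the optimal time $T_\alpha=4/(2-\alpha)$ of the equation if and only if $\alpha\geq1$. On the meshes $x_j=(jh)^r$, $0<r\leq1$, it equals $T_\alpha$ if and only if $r\leq1/(2-\alpha)$, and this includes the classical wave equation. We also find the sharp uniform time for increasing coefficients of the form $x^\alpha$ times a positive $C^2$ function, provided that, on a uniform mesh, they have no critical point in $(0,1]$. This last condition is necessary. Finally, we obtain the sharp uniform observability time of the leapfrog scheme under a strict CFL condition, and a sufficient time for tensor product schemes on a cube.
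\end{abstract}

\section{Introduction and main results}

Let $T>0$, $\alpha\in[0,2)$ and $a(x)=x^\alpha\widetilde a(x)$, where $\widetilde a\in C^2([0,1])$ is positive. We start from the boundary control problem
\begin{equation}\label{pde}
\left\{\begin{array}{ll}
w_{tt}-(a(x)w_x)_x=0&(x,t)\in(0,1)\times(0,T),\\[1mm]
w(0,t)=0\ \ (\alpha<1),\qquad (aw_x)(0,t)=0\ \ (\alpha\geq1)&t\in(0,T),\\[1mm]
w(1,t)=\theta(t)&t\in(0,T),\\[1mm]
w(x,0)=w^0(x),\quad w_t(x,0)=w^1(x)&x\in(0,1).
\end{array}\right.
\end{equation}
Let $H^1_\alpha$ be the space of $u\in L^2(0,1)$ with $x^{\alpha/2}u_x\in L^2(0,1)$, $u(1)=0$, and also $u(0)=0$ if $\alpha<1$. Let $H_\alpha^*$ be its dual. We take $(w^0,w^1)\in L^2(0,1)\times H^*_\alpha$ and $\theta\in L^2(0,T)$, and solutions are defined by transposition. For $a(x)=x^\alpha$, Zhang and Gao \cite{ZG} proved that (\ref{pde}) is null controllable if $T>T_\alpha$ and is not if $T<T_\alpha$, where
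$$T_\alpha=\frac4{2-\alpha}.$$
We ask whether the controls can be computed in the most direct way, by discretizing (\ref{pde}) and driving the discrete system to rest.

Fix $r\in(0,1]$. For $N\geq1$ put $h=1/(N+1)$ and $x_j=(jh)^r$. The main case is the uniform mesh, $r=1$. Set
$$\ell_j=x_{j+1}-x_j,\qquad m_j=\frac{\ell_{j-1}+\ell_j}2,\qquad a_j=a\Big(\frac{x_j+x_{j+1}}2\Big),\qquad \kappa_j=\frac{a_j}{\ell_j}.$$
The three-point scheme for (\ref{pde}) is
\begin{equation}\label{scheme}
\left\{\begin{array}{l}
m_jw_j''=\kappa_j(w_{j+1}-w_j)-\kappa_{j-1}(w_j-w_{j-1}),\qquad 1\leq j\leq N,\\[1mm]
w_0=0\ \ (\alpha<1),\qquad w_0=w_1\ \ (\alpha\geq1),\qquad w_{N+1}=\theta(t),\\[1mm]
w(0)=w_h^0,\quad w'(0)=w_h^1.
\end{array}\right.
\end{equation}
For $\theta=0$ we write it as
\begin{equation}\label{adj}
v''+A_hv=0.
\end{equation}
The matrix $A_h$ is self-adjoint and positive for $(u,v)_h=\sum_{j=1}^Nm_ju_j\overline{v_j}$. The energy and the boundary flux are
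$$\cE_h(v,v')=(A_hv,v)_h+\|v'\|_h^2,\qquad F_hv=-\kappa_Nv_N.$$
The {\it cost} $K_h(T)$ is the least constant such that all data of (\ref{scheme}) can be driven to $w(T)=w'(T)=0$ with
$$\|\theta\|_{L^2(0,T)}\leq K_h(T)\big(\|w_h^0\|_h^2+\|A_h^{-1/2}w_h^1\|_h^2\big)^{1/2}.$$

Let $(\omega_n^2,\Phi_n)$ and $((\omega_n^h)^2,\Phi_n^h)$ be the eigenpairs of the continuous operator and of $A_h$, in increasing order. The eigenvectors are normalized and positive near $x=0$. We say that $(w_h^0,w_h^1)$ {\it converges} to $(w^0,w^1)$ if the sequences $(w_h^0,\Phi_n^h)_h$ and $(w_h^1,\Phi^h_n)_h/\omega_n^h$, extended by zero for $n>N$, converge in $\ell^2$ to $\langle w^0,\Phi_n\rangle$ and $\langle w^1,\Phi_n\rangle/\omega_n$. The usual averages against hat functions have this property for all data in $L^2(0,1)\times H_\alpha^*$ (Remark \ref{rdata}).

Finally, define
\begin{equation}\label{time}
q(s)=\frac{s^{2-2r}a(s^r)}{r^2},\qquad
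\cT(E)=2\int_{\{s\in(0,1):\ q(s)>E\}}\frac{ds}{\sqrt{q(s)-E}},\qquad
T_*=\sup_{0\leq E\leq q(1)}\cT(E).
\end{equation}
Thus $q=a$ on a uniform mesh. For every $r$, $\cT(0)=2\int_0^1a^{-1/2}dx$ is the round trip time of (\ref{pde}). We use the following assumption, under which $T_*$ is finite.

\medskip
\noindent{\bf (H)} {\it The function $a$ is nondecreasing. If $r=1$, then $\alpha>0$ and $a'>0$ on $(0,1]$.}
\medskip

Our main result is the following.

\begin{theorem}\label{t1}
Assume {\rm (H)}.

\noindent $(1)$ If $T>T_*$, then $\sup_hK_h(T)<\infty$. If moreover $(w_h^0,w_h^1)$ converges to $(w^0,w^1)\in L^2(0,1)\times H^*_\alpha$, then the null controls of minimal norm for $(\ref{scheme})$ converge strongly in $L^2(0,T)$ to the null control of minimal norm for $(\ref{pde})$.

\noindent $(2)$ If $T<T_*$, there is $c>0$ such that $K_h(T)\geq e^{c/h}$ for all small $h$.
\end{theorem}

\begin{corollary}\label{c1}
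Let $a(x)=x^\alpha$ and $(\alpha,r)\neq(0,1)$. Then {\rm (H)} holds, and
$$T_*=T_\alpha\quad\mbox{if }\ r\leq\frac1{2-\alpha},\qquad\qquad T_\alpha<T_*<\infty\quad\mbox{if }\ r>\frac1{2-\alpha}.$$
In particular, on a uniform mesh the scheme is uniformly null controllable in finite time for every $\alpha\in(0,2)$, and it is so in every time $T>T_\alpha$ if and only if $\alpha\in[1,2)$.
\end{corollary}

\begin{remark}
On a uniform mesh, $T_*=\sqrt2\,T_\alpha$ for $a(x)=x^{1/2}$. For the classical wave equation, the mesh $x_j=\sqrt{jh}$ gives uniform controllability in every time $T>2$. More generally, under {\rm (H)} one has $T_*=\cT(0)$ whenever $q$ is convex, because then $q(s)-q(\sigma)\geq q(s-\sigma)$ for $s\geq\sigma$.
\end{remark}

On a uniform mesh, the condition on $a'$ cannot be weakened.

\begin{theorem}\label{t2}
Let $r=1$ and $\alpha\in(0,2)$. If $a'$ vanishes somewhere in $(0,1]$, then $K_h(T)\to\infty$ as $h\to0$, for every $T>0$.
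\end{theorem}

We also treat the usual fully discrete scheme and products of one-dimensional schemes. These results are stated in their dual form, as observability inequalities.

\begin{theorem}\label{t3}
Assume {\rm (H)}. Let $\tau=\nu h$, where $\nu>0$ and $\nu^2q(1)<1$, and put
$$T_*^\nu=\sup_{0\leq E\leq q(1)}\sqrt{1-\nu^2E}\ \cT(E)\in[\cT(0),T_*].$$
Let $C_h\in(0,\infty]$ be the least constant such that all solutions of $v^{l+1}-2v^l+v^{l-1}=-\tau^2A_hv^l$ satisfy
$$\cE_h\Big(v^0,\frac{v^1-v^0}\tau\Big)\leq C_h\,\tau\sum_{0\leq l\tau\leq T}|F_hv^l|^2.$$
As $h\to0$, $C_h$ stays bounded if $T>T_*^\nu$, and $C_h\geq e^{c/h}$ for some $c>0$ if $T<T_*^\nu$.
\end{theorem}

\begin{theorem}\label{t4}
Take $d\geq2$ one-dimensional schemes satisfying {\rm (H)}, with times $T_{*,1},\dots,T_{*,d}$. Let $A^{(i)}$ and $F^{(i)}$ be the matrix and the flux of the $i$-th scheme, acting on the $i$-th index of a function on the product mesh. If $T^2>\sum_iT_{*,i}^2$, there is a constant $C$, independent of the mesh sizes, such that all solutions of $v''+\sum_iA^{(i)}v=0$ satisfy, in the tensor product norms,
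$$\|v'(0)\|^2+\sum_{i=1}^d(A^{(i)}v(0),v(0))\leq C\sum_{i=1}^d\int_0^T\|F^{(i)}v(t)\|^2dt.$$
\end{theorem}

For the classical wave equation on the unit cube with square root meshes, the condition reads $T>2\sqrt d$. This is the classical observability time of the continuous equation from the faces $x_i=1$ (see \cite{Lions}).

\medskip

Boundary controllability of degenerate wave equations was established in \cite{Gueye} for a control at the degenerate end, and in \cite{ACL,ZG} for a control at the other end. We are not aware of earlier results on the uniform controllability of their finite difference approximations. For the classical wave equation, the failure of the direct approach on uniform meshes was observed in \cite{GLL} and proved in \cite{IZ}, and the cost grows exponentially \cite{Micu}. The standard remedies are Fourier filtering, two-grid methods, regularization (see the survey \cite{Z}) and mixed finite elements \cite{CM}. Recent work includes a classification of schemes by a propagation condition \cite{PC} and a study of high-order fully discrete schemes \cite{LW}.

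The closest earlier work is that of Ervedoza, Marica and Zuazua \cite{EMZ}. They discovered that filtering becomes unnecessary for the classical wave equation when the mesh is the image of a uniform one under a smooth strictly concave diffeomorphism, and they obtained a sufficient time by multipliers. The underlying ray picture, for smooth nondegenerate media, is due to Marica and Zuazua \cite{MZ}. Here the speed $\sqrt q$ vanishes at one end, we determine the exact uniform time, and we show that one fixed family of meshes can attain the optimal time of the equation. For $a=x^\alpha$ with $\alpha\geq1$, the uniform meshes do.

\medskip

Formula (\ref{time}) can be explained by rays. This explanation is heuristic and is not used in the proofs. In the variable $s=x^{1/r}$, the dispersion relation of (\ref{adj}) is $\omega=\frac2h\sqrt{q(s)}\sin\frac\xi2$. A packet with $E=(h\omega/2)^2$ therefore moves according to
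$$\dot s^2=q(s)-E,\qquad \ddot s=\tfrac12q'(s).$$
The characteristics of (\ref{pde}) correspond to $E=0$, and the spurious numerical waves to $E>0$. If $q$ is constant, a spurious wave can stand still. If $q'>0$, it is accelerated towards the control, and $\cT(E)$ is the time between two visits to $s=1$. Such a wave is slower than a true one, but it turns back at $q(s)=E$, before it reaches the degenerate end. For $q(s)=s^\beta$, the shorter path makes up for the lower speed at every level $E$ exactly when $\beta\geq1$.

A proof has to be uniform across the degenerate end, the turning points and the top of the spectrum. We avoid asymptotic expansions in these regions. Instead, we use exact identities for monotone Jacobi matrices to identify all limits of the energy densities of time-harmonic solutions. These limits determine both the spectral gaps and the boundary fluxes.

Section 2 contains this spectral analysis. In Section 3 we prove Theorems \ref{t1} and \ref{t2} and Corollary \ref{c1}. Theorems \ref{t3} and \ref{t4} are proved in Section 4.

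\section{Spectrum of the discrete degenerate operators}

We assume (H) in this section. The letters $c,C$ denote positive constants independent of $h$, and $X\asymp Y$ means $cX\leq Y\leq CX$. Put
$$\beta=2-r(2-\alpha)\in(0,2).$$
Then $q\asymp s^\beta$ and $q'\asymp s^{\beta-1}$ on $(0,1]$. The substitution $t=q(s)-E$ gives
\begin{equation}\label{abel}
\cT(E)=2\int_0^{q(1)-E}(q^{-1})'(E+t)\,\frac{dt}{\sqrt t}.
\end{equation}
The integrand is at most $Ct^{-1/2}(1+t^{1/\beta-1})$, which is integrable. So $\cT$ is continuous on $[0,q(1)]$ and vanishes only at $q(1)$. Moreover,
$$G(E)=\frac{2\sqrt{q(1)-E}}{\cT(E)}\quad(E<q(1)),\qquad G(q(1))=\frac{q'(1)}2$$
defines a positive continuous function on $[0,q(1)]$. We write
$$F_n^h=F_h\Phi_n^h,\qquad F_n=a(1)\Phi_n'(1),\qquad E_n^h=(h\omega_n^h/2)^2.$$
Since $A_h$ is tridiagonal with nonzero off-diagonal entries, its eigenvalues are simple and $F_n^h\neq0$. Let $I_hu$ be the piecewise linear interpolant of $(u_0,\dots,u_{N+1})$. We begin with the low frequencies.

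\begin{lemma}\label{llow}
For fixed $n$ and $h\to0$, we have $\omega_n^h\to\omega_n$, $F_n^h\to F_n\neq0$, and $I_h\Phi_n^h\to\Phi_n$ uniformly. The $\omega_n$ are distinct.
\end{lemma}

\noindent{\bf Proof.} Let $(u_0,f_0)=(0,1)$ if $\alpha<1$, and $(u_0,f_0)=(1,0)$ if $\alpha\geq1$. For $\lambda\in\mathbb C$, solve
\begin{equation}\label{rec}
f_j=\kappa_j(u_{j+1}-u_j)\quad(0\leq j\leq N),\qquad f_j-f_{j-1}=-\lambda m_ju_j\quad(1\leq j\leq N),
\end{equation}
and put $u^h=I_hu$. On $(x_j,x_{j+1})$ we have $a_j(u^h)'=f_0-\lambda\sum_{i=1}^jm_iu_i$, with $a_j\geq ca(x)$ and $\sum_{i=1}^jm_i\leq x_j$. Hence
$$|(u^h)'(x)|\leq\frac C{a(x)}\Big(f_0+|\lambda|\,x\max_{[0,x]}|u^h|\Big).$$
Both $f_0/a$ and $x/a$ are integrable. By Gronwall's inequality, the $u^h$ are bounded and equicontinuous, locally uniformly in $\lambda$. Any limit solves the Volterra problem
$$au'=f_0-\lambda\int_0^xu,\qquad u(0)=u_0,$$
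which has a unique continuous solution $u(x,\lambda)$. So $u^h\to u$ uniformly and $f_N\to a(1)u'(1,\lambda)$, locally uniformly in $\lambda$.

The zeros of $u^h(1,\cdot)$ are the $(\omega_n^h)^2$, and those of $u(1,\cdot)$ are the $\omega_n^2$. (For $\alpha\geq1$, a solution independent of $u$ has a nonzero flux at $0$, so it does not have finite energy.) At such a zero, $a(1)u'(1,\lambda)\,\partial_\lambda u(1,\lambda)=\int_0^1u^2dx>0$. The zeros are thus simple, and Hurwitz's theorem completes the proof.\endpf

For the high frequencies we put (\ref{rec}) in Jacobi form. Let $\lambda=\omega^2$ with $\omega>0$, and let $M=2N+1$. Let $k_0=1$ if $\alpha<1$ and $k_0=2$ if $\alpha\geq1$. Define $m_{N+1}$ by means of $x_{N+2}=((N+2)h)^r$. For indices at least $k_0$, set
$$\psi_{2j}=(-1)^{j+1}\omega\sqrt{m_j}\,u_j,\qquad \psi_{2j+1}=\frac{(-1)^jf_j}{\sqrt{\kappa_j}},\qquad
b_{2j}=\sqrt{\frac{\kappa_j}{m_j}},\qquad b_{2j+1}=\sqrt{\frac{\kappa_j}{m_{j+1}}},$$
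and put $b_{k_0-1}=\psi_{k_0-1}=0$. Then (\ref{rec}) becomes
\begin{equation}\label{jac}
\omega\psi_k=b_k\psi_{k+1}+b_{k-1}\psi_{k-1},\qquad k_0\leq k\leq M.
\end{equation}
The number $\omega$ is one of the $\omega_n^h$ if and only if $\psi_{M+1}=0$. Sums over $k$ run from $k_0$ to $M$ unless otherwise indicated. We attach to the index $k$ the point $\sigma_k=kh/2$, and we write $q_k=h^2b_k^2$. Define
$$g_k(s)=1-r\quad(k\mbox{ odd}),\qquad g_k(s)=1-r+r\frac{s^ra'(s^r)}{a(s^r)}\quad(k\mbox{ even}).$$
These functions are continuous on $[0,1]$. They satisfy $g_0+g_1=sq'/q$ and $g_0(0)+g_1(0)=\beta$.

\begin{lemma}\label{lcoef}
The sequence $q_k$ is nondecreasing. As $k\to\infty$, uniformly over all $N$ with $k\leq M$,
\begin{equation}\label{coef}
q_k=q(\sigma_k)(1+o(1)),\qquad \frac{k(q_k-q_{k-1})}{q_k}=2g_k(\sigma_k)+o(1).
\end{equation}
For fixed $k$, $h^{-\beta}q_k$ has a limit $B_k^2$ as $h\to0$, and $B_k\asymp k^{\beta/2}$ for $k\geq k_0$.
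\end{lemma}

\noindent{\bf Proof.} We have $q_{2j}/q_{2j-1}=\kappa_j/\kappa_{j-1}$ and $q_{2j+1}/q_{2j}=m_j/m_{j+1}$. Both ratios are at least $1$, since $a$ is nondecreasing and $\ell_j$ is nonincreasing. By Taylor's formula, $\ell_j$ and $m_j$ equal $rh^rj^{r-1}(1+O(1/j))$, while $\ell_{j-1}/\ell_j$ and $m_j/m_{j+1}$ equal $1+(1-r)/j+O(j^{-2})$. The ratio of consecutive midpoints is $1+r/j+O(j^{-2})$. Since $xa'/a$ is uniformly continuous,
$$\frac{a_j}{a(x_j)}=1+O(1/j),\qquad\frac{a_j}{a_{j-1}}=1+\frac rj\Big(\frac{x_ja'(x_j)}{a(x_j)}+o(1)\Big).$$
This proves (\ref{coef}). The last assertion follows by homogeneity.\endpf

For a real solution of (\ref{jac}), put $E_h=(h\omega/2)^2$ and
\begin{equation}\label{defQ}
p_k=b_k\psi_k\psi_{k+1},\qquad
Q_k=\frac1h\Big(q_k(\psi_k^2+\psi_{k+1}^2)-2\sqrt{E_hq_k}\,\psi_k\psi_{k+1}\Big).
\end{equation}
Then $p_{k_0-1}=Q_{k_0-1}=0$, and for $k_0\leq k\leq M$,
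\begin{align}
p_k+p_{k-1}&=\omega\psi_k^2,\label{i1}\\
h(Q_k-Q_{k-1})&=(q_k-q_{k-1})\psi_k^2,\label{i2}\\
h(Q_k+Q_{k-1})&=q_k(\psi_k^2+\psi_{k+1}^2)+q_{k-1}(\psi_{k-1}^2+\psi_k^2)-4E_h\psi_k^2.\label{i3}
\end{align}
Indeed, (\ref{i1}) is (\ref{jac}) multiplied by $\psi_k$, and it implies (\ref{i3}). Also by (\ref{jac}), both $hQ_k-q_k\psi_k^2$ and $hQ_{k-1}-q_{k-1}\psi_k^2$ equal $-\sqrt{q_kq_{k-1}}\,\psi_{k+1}\psi_{k-1}$, which gives (\ref{i2}). Identity (\ref{i2}) and the commutator (\ref{comm}) below are classical in the theory of Jacobi matrices \cite{DF,DN}. In our situation, (\ref{i2}) shows that $Q_k$ is nonnegative and nondecreasing.

\begin{proposition}\label{pmeas}
Consider a sequence of real solutions of $(\ref{jac})$ with $\sum_k\psi_k^2=1$, along which $h\to0$, $\omega\to\infty$ and $E_h\to E\in[0,q(1)]$. If $E=q(1)$, assume that $\psi_{M+1}=0$. Then $Q_M\to G(E)$, and the measures $\mu_h=\sum_k\psi_k^2\delta_{\sigma_k}$ converge weakly on $[0,1]$ to
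$$\frac2{\cT(E)}\frac{{\bf 1}_{\{q>E\}}\,ds}{\sqrt{q(s)-E}}\quad\mbox{if }E<q(1),\qquad\qquad\delta_1\quad\mbox{if }E=q(1).$$
In the second case, $\max_{\sigma_k\leq s}Q_k\to0$ for every $s<1$.
\end{proposition}

\noindent{\bf Proof.} {\it Step 1. Compactness and equipartition.} By (\ref{defQ}), $h\sum_{k<M}Q_k\leq C$. By monotonicity, $Q_k\leq C$ for $\sigma_k\leq1/2$. For $\sigma_k\geq1/2$ we have $q_k-q_{k-1}\leq Ch$, so (\ref{i2}) gives $Q_M\leq C$. It is therefore enough to consider a subsequence along which $\mu_h$ converges to a probability measure $\mu$, and the step functions $\sigma_k\mapsto Q_k$ converge pointwise on $(0,1)$ to a nondecreasing function $Q\geq0$.

Let $\chi\in C^1([0,1])$ vanish near $1$. By (\ref{i1}) and $h\sum_{k<M}|p_k|\leq C$,
$$\sum_k(-1)^k\chi(\sigma_k)\psi_k^2=\frac1\omega\sum_{k<M}(-1)^k\big(\chi(\sigma_k)-\chi(\sigma_{k+1})\big)p_k\to0.$$
If $E=q(1)$, then $p_M=0$, and this holds for every $\chi\in C^1([0,1])$. If $E<q(1)$, then (\ref{defQ}) gives $\psi_k^2\leq ChQ_k\leq Ch$ for $\sigma_k$ near $1$, so $\mu(\{1\})=0$. In both cases, the parts of $\mu_h$ carried by the even and by the odd indices each converge to $\mu/2$ on $[0,1]$.

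\medskip
{\it Step 2. The limit on $(0,1]$.} By (\ref{coef}), locally uniformly for $\sigma_k\in(0,1]$,
\begin{equation}\label{dk}
d_k:=\frac{q_k-q_{k-1}}h=\frac{q(\sigma_k)g_k(\sigma_k)}{\sigma_k}+o(1).
\end{equation}
We test (\ref{i2}) and (\ref{i3}) against functions in $C_c(0,1)$, and recall that the points $\sigma_k$ have spacing $h/2$. Using Step 1, we obtain
$$dQ=\tfrac12q'\,d\mu,\qquad Q\,ds=(q-E)\,d\mu\qquad\mbox{on }(0,1).$$
In the same way, (\ref{i2}) gives
\begin{equation}\label{QM}
Q_M\to Q(1-)+\tfrac12q'(1)\mu(\{1\}).
\end{equation}
Where $q<E$, the second equation forces $Q=0$ and $\mu=0$. Where $q>E$, the two equations give, for some constant $D\geq0$,
\begin{equation}\label{prof}
Q=D\sqrt{q-E},\qquad d\mu=\frac{D\,ds}{\sqrt{q-E}}.
\end{equation}
If the turning point $q^{-1}(E)$ lies in $(0,1)$, then $Q$ has no jump there, so $\mu$ has no atom there.

\medskip
{\it Step 3. An inequality at the degenerate end.} It remains to prove that $\mu(\{0\})=0$. Passing to a further subsequence, we assume that $\psi_k\to\xi_k$ for each fixed $k$ and that $h^{1-\beta/2}\omega\to z\in[0,\infty]$. Then $\sum\xi_k^2\leq1$. For an integer $J$, put
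$$R_J=\mu(\{0\})-\sum_{k\leq J}\xi_k^2\geq0,\qquad S_J=\sum_{k\leq J}(-1)^k\xi_k^2,\qquad Q_J^\infty=\lim h^{1-\beta}Q_J\geq0.$$
The last limit exists by (\ref{i2}). We claim that for all large $J$, with $C$ independent of $J$,
\begin{equation}\label{key}
J^{1-\beta}Q_J^\infty+R_J\leq C\big(\xi_J^2+|S_J|\big).
\end{equation}

Since $0<\beta<2$, we have $\beta\int_1^\infty t^{-\beta}dt>2$. Fix $\Lambda>1$ and $\varepsilon>0$ such that $I=\int_1^\Lambda t^{-\beta}dt$ satisfies $2\beta I-\varepsilon>4$. By (\ref{i3}) and the monotonicity of $q_k$ and $Q_k$,
$$\frac{2hQ_{k-1}}{q_k}\leq\psi_{k-1}^2+2\psi_k^2+\psi_{k+1}^2.$$
Let $s>0$ be small. Sum this inequality over the $k>J$ with $\sigma_k\leq\Lambda s$, and insert $hQ_{k-1}=hQ_J+\sum_{J<i<k}(q_i-q_{i-1})\psi_i^2$. Dropping nonnegative terms on the left, we find for small $h$ that
\begin{equation}\label{pre}
2hQ_J\sum_{J<k\leq2J}\frac1{q_k}+\sum_{i>J,\ \sigma_i\leq s}W_i\psi_i^2\leq\psi_J^2+4\sum_{k>J,\ \sigma_k\leq\Lambda s+h}\psi_k^2,
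\end{equation}
where $W_i=2(q_i-q_{i-1})\sum_{i<k\leq\Lambda i}q_k^{-1}$. If $J$ is large and $s$ is small, then (\ref{coef}) gives $W_i\geq4Ig_i(0)-\varepsilon$ for all $i$ in the sum.

Let $h\to0$ and then $s\to0$. By Step 1, the masses of the even and of the odd indices $i$ in that sum tend to $(R_J-S_J)/2$ and $(R_J+S_J)/2$. Since $g_0(0)+g_1(0)=\beta$ and $B_k\asymp k^{\beta/2}$, (\ref{pre}) yields
$$cJ^{1-\beta}Q_J^\infty+(2\beta I-\varepsilon)R_J-C|S_J|\leq\xi_J^2+4R_J.$$
This proves (\ref{key}).

\medskip
{\it Step 4. No concentration on the first cells.} We show that $\xi=0$. If $z=\infty$, this follows on dividing (\ref{jac}) by $\omega$. If $z<\infty$, then
\begin{equation}\label{limjac}
z\xi_k=B_k\xi_{k+1}+B_{k-1}\xi_{k-1},\qquad k\geq k_0.
\end{equation}
Suppose that $z=0$ and $\xi\neq0$, so that $\xi_{k_0}\neq0$. Then (\ref{limjac}) telescopes, by the formulas for $q_k/q_{k-1}$ in the proof of Lemma \ref{lcoef}. It gives $\xi_{2j}^2\asymp j^{r-1}$ if $\alpha\geq1$, and $\xi_{2j+1}^2\asymp j^{r(1-\alpha)-1}$ if $\alpha<1$. Both contradict $\sum\xi_k^2\leq1$.

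Now let $0<z<\infty$, and put $Y_J=\xi_J^2+\xi_{J+1}^2$. By (\ref{i1}) and (\ref{defQ}), for large $J$,
$$z|S_J|=B_J|\xi_J\xi_{J+1}|\leq B_JY_J,\qquad Q_J^\infty=B_J^2Y_J-zB_J\xi_J\xi_{J+1}\geq\tfrac12B_J^2Y_J.$$
So (\ref{key}) gives $JY_J\leq CJ^{\beta/2}Y_J$. As $\beta<2$, we get $Y_J=0$ for large $J$, and $\xi=0$ by (\ref{limjac}).

In all cases, (\ref{key}) now gives $\mu(\{0\})=0$. If $E<q(1)$, the total mass in (\ref{prof}) is one, so $D=2/\cT(E)$. If $E=q(1)$, then $\mu=\delta_1$ and $Q=0$ on $(0,1)$. The limit of $Q_M$ is given by (\ref{QM}).\endpf

We can now describe the whole spectrum. Part (2) below is a zero distribution law of the type proved in \cite{KVA}. Part (1) resolves individual gaps. The use of a phase function for this purpose is standard; see, for instance, \cite{LS}.

\begin{theorem}\label{tspec}
$(1)$ Along any sequence with $n\to\infty$, $n\leq N$ and $E_n^h\to E$, we have $E\leq q(1)$ and
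$$\frac{|F_n^h|^2}{(\omega_n^h)^2}\to2rG(E),\qquad\qquad\omega_{n+1}^h-\omega_n^h\to\frac{2\pi}{\cT(E)}\in(0,\infty]\quad(\mbox{if }n<N).$$

\noindent $(2)$ Let $0<E_1<E_2<q(1)$ and $\Sigma_h=[2\sqrt{E_1}/h,2\sqrt{E_2}/h]$. As $h\to0$, the number of $\omega_n^h$ in $\Sigma_h$ is
$$\frac{1+o(1)}{2\pi}\int_{\Sigma_h}\cT\big((h\omega/2)^2\big)\,d\omega.$$

\noindent $(3)$ There is $\gamma_0>0$ such that $\omega_1^h\geq\gamma_0$ and $\omega_{n+1}^h-\omega_n^h\geq\gamma_0$ for all $n$ and $h$. Also, $|F_n^h|\asymp\omega_n^h$ uniformly in $n$ and $h$. For each $\gamma<2\pi/T_*$ there is $n_0$, independent of $h$, such that $\omega_{n+1}^h-\omega_n^h\geq\gamma$ for $n_0\leq n<N$.
\end{theorem}

\noindent{\bf Proof.} On vectors $(\psi_k)_{k_0\leq k\leq M}$ with the Euclidean norm, let $(U\psi)_k=b_k\psi_{k+1}$ for $k<M$ and $(U\psi)_M=0$. The $\omega_n^h$ are the positive eigenvalues of $U+U^*$. Since $\|U\|\leq b_M$, the parallelogram law gives, for a unit eigenvector,
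\begin{equation}\label{par}
h^2\|(U-U^*)\psi\|^2\leq4(q_M-E_n^h).
\end{equation}
In particular $E\leq q(1)$. If $n\to\infty$, then $h\to0$, and $\omega_n^h\to\infty$ by Lemma \ref{llow}. So Proposition \ref{pmeas} applies.

\medskip
{\it The fluxes.} The vector $\psi$ built from $u=\Phi_n^h$ has $\sum_k\psi_k^2=2(\omega_n^h)^2$. After normalization,
$$Q_M=hb_M^2\psi_M^2=\frac h{m_{N+1}}\,\frac{|F_n^h|^2}{2(\omega_n^h)^2}.$$
Since $m_{N+1}/h\to r$, the first limit in (1) follows.

\medskip
{\it The gaps for $E<q(1)$.} Let $\psi(\omega)$ solve (\ref{jac}) with $\psi_{k_0}=1$. Differentiating (\ref{jac}) in $\omega$ gives the Christoffel--Darboux formula
$$b_M(\psi_M\,\partial_\omega\psi_{M+1}-\psi_{M+1}\,\partial_\omega\psi_M)=\sum_k\psi_k^2.$$
Write $\omega=2b_M\cos\varphi$ with $0<\varphi<\pi/2$. Let $\Theta(\omega)$ be a continuous argument of $\zeta=\psi_M-e^{-i\varphi}\psi_{M+1}\neq0$. Then $\omega$ is an eigenfrequency if and only if $\Theta(\omega)\in\pi\mathbb Z$. We have
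$$hb_M^2|\zeta|^2=Q_M,\qquad hb_M\sin\varphi=\sqrt{q_M-E_h},\qquad|\psi_{M+1}|\sin\varphi\leq|\zeta|.$$
From $\Theta'={\rm Im}(\overline\zeta\,\partial_\omega\zeta)/|\zeta|^2$ we obtain
$$\Big|\Theta'(\omega)-\frac{\sqrt{q_M-E_h}}{Q_M}\sum_k\psi_k^2\Big|\leq\frac{|\partial_\omega\varphi|}{\sin\varphi}=\frac1{2b_M\sin^2\varphi}.$$
The right side is $O(h)$ when $E_h$ stays below $q(1)$ by a fixed amount. By Proposition \ref{pmeas},
$$\Theta'(\omega)\to\frac{\sqrt{q(1)-E}}{G(E)}=\frac{\cT(E)}2$$
along every sequence with $h\to0$, $\omega\to\infty$ and $E_h\to E<q(1)$. As the sequence is arbitrary, $\Theta'-\cT(E_h)/2$ tends to zero uniformly on intervals of bounded length around $\omega_n^h$, and also on $\Sigma_h$. This proves (2), and the second limit in (1) for $E<q(1)$.

\medskip
{\it The gaps for $E=q(1)$.} Let $\psi$ and $\widetilde\psi$ be unit eigenvectors for $\omega_n^h$ and $\omega_{n+1}^h$. Both fall under the second case of Proposition \ref{pmeas}. With $d_k$ as in (\ref{dk}) and $e_M$ the last basis vector,
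\begin{equation}\label{comm}
\frac h2\,[U-U^*,U+U^*]=h(UU^*-U^*U)={\rm diag}(d_k)-hb_M^2\,e_Me_M^*.
\end{equation}
Consequently,
\begin{equation}\label{two}
\frac h2(\omega_{n+1}^h-\omega_n^h)\,\big\langle\psi,(U-U^*)\widetilde\psi\big\rangle=\sum_kd_k\psi_k\widetilde\psi_k-hb_M^2\psi_M\widetilde\psi_M.
\end{equation}
The last term has modulus $(Q_M\widetilde Q_M)^{1/2}$, which tends to $q'(1)/2>0$.

We claim that the sum in (\ref{two}) tends to zero. The vector $((-1)^k\psi_k)$ is an eigenvector for $-\omega_n^h$, so $\sum\psi_k\widetilde\psi_k$ vanishes over each parity separately. We may thus replace $d_k$ by $d_k-q(1)g_k(1)$. For fixed $s<1$, the terms with $\sigma_k\leq s$ contribute $o(1)$, by the Cauchy--Schwarz inequality, (\ref{i2}) and Proposition \ref{pmeas}. By (\ref{dk}), the contribution of the other terms is arbitrarily small if $s$ is close to $1$ and $h$ is small. This proves the claim. Since $h\|(U-U^*)\widetilde\psi\|\to0$ by (\ref{par}), identity (\ref{two}) forces $\omega_{n+1}^h-\omega_n^h\to\infty$.

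\medskip
Finally, (3) follows by contradiction. Any sequence of pairs $(n,N)$ has a subsequence of one of three kinds: it is constant, or $n$ is constant and $N\to\infty$, or $n\to\infty$ and $E_n^h$ converges. The first case is trivial, the second is covered by Lemma \ref{llow}, and the third by (1).\endpf

\section{Controllability of the discrete degenerate wave equations}

If $w$ solves (\ref{scheme}) and $v$ is a real solution of (\ref{adj}), then $\frac d{dt}\big[(w',v)_h-(w,v')_h\big]=-\theta F_hv$. The usual duality argument gives the following.

\begin{proposition}\label{pdual}
$K_h(T)^2$ is the least constant $C$ such that all real, or equivalently all complex, solutions of $(\ref{adj})$ satisfy
$$\cE_h(v(0),v'(0))\leq C\int_0^T|F_hv(t)|^2dt.$$
\end{proposition}

We need a known form of Ingham's inequality. We recall its proof, which uses Haraux's argument \cite{Haraux}, because the dependence of the constants matters.

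\begin{lemma}\label{lingham}
Let $\gamma_0,\gamma>0$ and $T>2\pi/\gamma$. Let $\{\eta_n\}$ be a finite set of real numbers whose mutual distances are at least $\gamma_0$, and at least $\gamma$ after removing at most $n_1$ points. Then $f(t)=\sum y_ne^{i\eta_nt}$ satisfies
$$\int_0^T|f(t)|^2dt\asymp\sum|y_n|^2,$$
with constants depending only on $\gamma_0,\gamma,n_1$ and $T$. For small $\tau$, the same holds for $\tau\sum_{0\leq l\tau\leq T}|f(l\tau)|^2$, if distances are measured modulo $2\pi/\tau$.
\end{lemma}

\noindent{\bf Proof.} For $\gamma$-separated frequencies, the inequalities of Montgomery and Vaughan \cite{MV} show that the integral differs from $T\sum|y_n|^2$ by at most $(2\pi/\gamma)\sum|y_n|^2$. For the sum, the same holds with $2\pi/\gamma+\tau$ in place of $2\pi/\gamma$. Using $\gamma_0$ in place of $\gamma$, we get the upper bound.

Choose $\varepsilon>0$ with $T-n_1\varepsilon>2\pi/\gamma$. The operation
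$$f(t)\mapsto f(t)-\frac1\varepsilon\int_0^\varepsilon e^{-i\eta_ks}f(t+s)\,ds$$
is bounded in $L^2$ and shortens the interval by $\varepsilon$. It removes the frequency $\eta_k$, and it multiplies the other coefficients by numbers of modulus between $c(\gamma_0,\varepsilon)>0$ and $2$. Removing all exceptional frequencies, we estimate the remaining coefficients. We then subtract these terms, using the upper bound, and isolate each exceptional term by the same operation. For the sum, we average over the points of $\tau\mathbb Z\cap[0,\varepsilon]$ instead.\endpf

\noindent{\bf Proof of Theorem \ref{t1}.} Put $\omega_{-n}^h=-\omega_n^h$, $\Phi_{-n}^h=\Phi_n^h$ and $F_{-n}^h=F_n^h$, and likewise without $h$. The solutions of (\ref{adj}) are $v=\sum_{1\leq|n|\leq N}y_n(F_n^h)^{-1}e^{i\omega_n^ht}\Phi_n^h$. By Theorem \ref{tspec} (3),
\begin{equation}\label{modal}
F_hv=\sum y_ne^{i\omega_n^ht},\qquad\cE_h(v,v')\asymp\sum|y_n|^2.
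\end{equation}

(1) Let $T>T_*$, and choose $\gamma\in(2\pi/T,2\pi/T_*)$. By Theorem \ref{tspec} (3), Lemma \ref{lingham} applies to $\{\omega_n^h\}$ with constants independent of $h$. Proposition \ref{pdual} gives $\sup_hK_h(T)<\infty$.

We turn to convergence. The coefficient $W_n=(w,\Phi_n^h)_h$ of a solution of (\ref{scheme}) satisfies $W_n''+(\omega_n^h)^2W_n=-F_n^h\theta$. Hence $\theta$ is a null control if and only if $\cM_h\theta=c^h$, where for $1\leq|n|\leq N$
$$(\cM_h\theta)_n=\int_0^T\theta(t)e^{-i\omega_n^ht}dt,\qquad c_n^h=\frac{(w_h^1,\Phi_n^h)_h+i\omega_n^h(w_h^0,\Phi_n^h)_h}{F_n^h},$$
and the other components are zero. In the same way, the null controls of (\ref{pde}) are the solutions of $\cM\theta=c$. By Lemma \ref{llow} and Theorem \ref{tspec} (3), $c^h\to c$ in $\ell^2$.

The operators $\cM_h:L^2(0,T)\to\ell^2$ are uniformly bounded. For $\phi\in C_c^\infty(0,T)$, the sequence $\cM_h\phi$ converges termwise and is dominated by $C/|n|$. Therefore $\cM$ is bounded, and $\cM_h\phi\to\cM\phi$ in $\ell^2$ for every $\phi\in L^2(0,T)$.

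The control of minimal norm has the form $\theta_h=\cM_h^*y^h$, with $y_n^h=0$ for $|n|>N$. By Lemma \ref{lingham}, $\|y^h\|\leq C\|\theta_h\|\leq C$. Along a subsequence, $y^h\rightharpoonup y$, and so $\theta_h\rightharpoonup\theta=\cM^*y$. Passing to the limit in each moment gives $\cM\theta=c$. Since $\theta$ is orthogonal to $\ker\cM$, it is the null control of minimal norm. Moreover,
$$\|\theta_h\|^2=\langle c^h,y^h\rangle\to\langle c,y\rangle=\|\theta\|^2.$$
Thus the whole family converges strongly.

\medskip
(2) Let $T<T_*$. Choose $T<T'<T''$ and $0<E_1<E_2<q(1)$ such that $\cT>T''$ on $[E_1,E_2]$. For small $h$, the interval $\Sigma_h$ of Theorem \ref{tspec} (2) contains at least $T''|\Sigma_h|/(2\pi)$ eigenfrequencies, and $|\Sigma_h|\asymp1/h$.

Put $\delta=(T'-T)/2$. Let $\rho$ be the convolution of ${\bf 1}_{[-\delta,T+\delta]}$ with the centered Gaussian density of variance $h$. Then $|\widehat\rho(\xi)|\leq T'e^{-h\xi^2/2}$. For $t\in[0,T]$ and $\omega\in\Sigma_h$, Poisson's formula gives
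$$e^{i\omega t}+O(e^{-c/h})=\sum_{k\in\mathbb Z}\rho(t+kT')e^{i\omega(t+kT')}=\frac1{T'}\sum_{l\in\mathbb Z}\widehat\rho\Big(\frac{2\pi l}{T'}-\omega\Big)e^{2\pi ilt/T'}.$$
For fixed $\varepsilon>0$, the terms with ${\rm dist}(2\pi l/T',\Sigma_h)>\varepsilon/h$ contribute $O(e^{-c/h})$, with $c$ depending on $\varepsilon$. So, up to an exponentially small uniform error, all the functions $e^{i\omega t}$ with $\omega\in\Sigma_h$ lie in one space of dimension at most $T'(|\Sigma_h|+2\varepsilon/h)/(2\pi)+1$. If $\varepsilon$ is small, this is less than the number of eigenfrequencies in $\Sigma_h$ for all small $h$. Hence there are $y_n$ with $\sum|y_n|^2=1$ and
$$\max_{0\leq t\leq T}\Big|\sum_{\omega_n^h\in\Sigma_h}y_ne^{i\omega_n^ht}\Big|\leq C\sqrt N\,e^{-c/h}.$$
The assertion follows from (\ref{modal}) and Proposition \ref{pdual}.\endpf

\begin{remark}\label{rdata}
Define $P_hw$ by $(P_hw,u)_h=\langle w,I_hu\rangle$ for all real vectors $u$, completed by the homogeneous boundary conditions. Then $(P_hw^0,P_hw^1)$ converges to $(w^0,w^1)$ for all data in $L^2(0,1)\times H_\alpha^*$. Indeed, $\|I_hu\|_{L^2}\leq C\|u\|_h$ and $\|I_hu\|^2_{H_\alpha^1}\leq C(A_hu,u)_h$, so $P_h$ is uniformly bounded in both norms. It thus suffices to take $w\in C_c(0,1)$. In this case $\|P_hw\|_h\to\|w\|_{L^2}$, and each Fourier coefficient converges by Lemma $\ref{llow}$.
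\end{remark}

\noindent{\bf Proof of Corollary \ref{c1}.} Here $q(s)=r^{-2}s^\beta$ and $\cT(0)=T_\alpha$. By (\ref{abel}),
$$\cT(r^{-2}y)=\frac{2r}\beta V(y),\qquad V(y)=\int_0^{1-y}(y+t)^{1/\beta-1}t^{-1/2}dt,\qquad0\leq y\leq1.$$
If $\beta\geq1$, then $V$ is decreasing, so $T_*=T_\alpha$. If $\beta<1$, then
$$V'(y)=-(1-y)^{-1/2}+\Big(\frac1\beta-1\Big)\int_0^{1-y}(y+t)^{1/\beta-2}t^{-1/2}dt.$$
By Fatou's lemma and $t^{-1/2}>1$,
$$\liminf_{y\to0}V'(y)>-1+\Big(\frac1\beta-1\Big)\int_0^1t^{1/\beta-2}dt=0.$$
So $T_*>T_\alpha$. The condition $\beta\geq1$ is equivalent to $r\leq1/(2-\alpha)$. For $\beta=1/2$ we have $V(y)=\frac23(1+2y)\sqrt{1-y}$, whose maximum is $\sqrt2\,V(0)$.\endpf

\noindent{\bf Proof of Theorem \ref{t2}.} We first prove a trace estimate that does not need (H). Let $y$ be a real solution of $y''+A_hy=g$, and put $f_j=\kappa_j(y_{j+1}-y_j)$. Let $\chi\in C^1([0,1])$ vanish near $0$ and equal $1$ near $1$, and write $\chi_j=\chi(x_j)$. Then
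\begin{align*}
\frac d{dt}\sum_{j=1}^Nh\chi_jy_j'(f_j+f_{j-1})={}&\sum_{j=1}^N\chi_j(f_j^2-f_{j-1}^2)+\sum_{j=1}^Nh\chi_jg_j(f_j+f_{j-1})\\
&+\sum_{j=1}^{N-1}(\chi_j-\chi_{j+1})a_jy_j'y_{j+1}'-\sum_{j=1}^N\chi_j(a_j-a_{j-1})(y_j')^2.
\end{align*}
The right side is $f_N^2+O(\cE_h(y,y')+\|g\|_h^2)$, and the sum on the left is $O(\cE_h(y,y'))$. If $y(0)=y'(0)=0$, the energy estimate therefore gives
\begin{equation}\label{trace}
\int_0^T|F_hy|^2dt\leq C\int_0^T\|g\|_h^2dt.
\end{equation}
The same then holds for complex solutions.

Let $\bar x$ be the smallest zero of $a'$ in $(0,1]$. It exists because $a'>0$ near $0$, and $a''(\bar x)\leq0$. Put $H=a(\bar x)\partial_\xi^2+2a''(\bar x)\xi^2$. For any $\varepsilon>0$, there are $\lambda\in\mathbb R$ and an odd $\phi\in C_c^\infty(\mathbb R)$ with $\|\phi\|_{L^2}=1$ and $\|(H-\lambda)\phi\|_{L^2}\leq\varepsilon$. If $a''(\bar x)<0$, we cut off an odd Hermite function. If $a''(\bar x)=0$, we dilate a fixed odd function. Set
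$$\omega^2=\frac{4a(\bar x)}{h^2}+\frac\lambda h,\qquad\xi_j=\frac{x_j-\bar x}{\sqrt h},\qquad u_j=\frac{(-1)^j\phi(\xi_j)}{\omega h^{1/4}}.$$
For small $h$, the vector $u$ satisfies the boundary conditions. This is also true when $\bar x=1$, since $\phi(0)=0$. By Taylor's formula,
$$a_j\big(\phi(\xi_{j+1})+\phi(\xi_j)\big)+a_{j-1}\big(\phi(\xi_j)+\phi(\xi_{j-1})\big)=4a(\bar x)\phi(\xi_j)+h(H\phi)(\xi_j)+o(h),$$
uniformly over the $O(h^{-1/2})$ indices involved. Hence $\|(A_h-\omega^2)u\|_h\leq C\varepsilon$ for small $h$, with $C$ independent of $\varepsilon$. Moreover, $\liminf\omega^2\|u\|_h^2\geq1/2$ and $F_hu=O(h^{1/4})$.

Let $v$ solve (\ref{adj}) with data $(u,i\omega u)$. Applying (\ref{trace}) to $v-e^{i\omega t}u$, we get $\int_0^T|F_hv|^2dt\leq C\varepsilon^2+o(1)$. By Proposition \ref{pdual}, $\liminf_{h\to0}K_h(T)\geq c/\varepsilon$, and $\varepsilon$ is arbitrary.\endpf

\section{Fully discrete and multi-dimensional schemes}

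\noindent{\bf Proof of Theorem \ref{t3}.} For small $h$, define $\Omega_n\in(-\pi/\tau,\pi/\tau)$ by $\sin(\tau\Omega_n/2)=\tau\omega_n^h/2$. By (\ref{par}) and the assumption on $\nu$,
$$\cos(\tau\Omega_n/2)=\sqrt{1-\nu^2E_{|n|}^h}\geq c.$$
The solutions are $v^l=\sum_{1\leq|n|\leq N}y_n(F_n^h)^{-1}e^{i\Omega_nl\tau}\Phi_n^h$, and
$$\cE_h\Big(v^0,\frac{v^1-v^0}\tau\Big)\asymp\sum_{n=1}^N\Big(|y_n+y_{-n}|^2+|e^{i\tau\Omega_n/2}y_n-e^{-i\tau\Omega_n/2}y_{-n}|^2\Big)\asymp\sum|y_n|^2.$$
The map $\omega\mapsto\Omega$ has derivative $(1-\nu^2E)^{-1/2}\geq1$, where $E=(h\omega/2)^2$, and it is convex for $\omega>0$. By Theorem \ref{tspec}, the $\Omega_n$ are uniformly separated. For any $\gamma<2\pi/T_*^\nu$, their gaps are at least $\gamma$ apart from boundedly many. They also stay at a distance $c/\tau$ from $\pm\pi/\tau$. Lemma \ref{lingham} gives the assertion for $T>T_*^\nu$.

By Theorem \ref{tspec} (2), the $\Omega_n$ have density $\sqrt{1-\nu^2E}\,\cT(E)/(2\pi)$. If $T<T_*^\nu$, the proof of Theorem \ref{t1} (2) therefore applies to them. Its estimate is uniform on $[0,T]$, so it also bounds the discrete observation.\endpf

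\noindent{\bf Proof of Theorem \ref{t4}.} We omit the mesh parameters. Expand $v$ in product eigenvectors. The mode ${\bf n}=(n_1,\dots,n_d)$ has frequency $\Omega_{\bf n}=(\sum_i\omega_{i,n_i}^2)^{1/2}$. Write its amplitude as $\Omega_{\bf n}^{-1}\sum_\pm y_{\bf n}^\pm e^{\pm i\Omega_{\bf n}t}$, so that the energy is $2\sum|y_{\bf n}^\pm|^2$.

Put $\rho_i=T_{*,i}/(\sum_jT_{*,j}^2)^{1/2}\in(0,1)$. Call ${\bf n}$ {\it good for $i$} if $\omega_{i,n_i}\geq\rho_i\Omega_{\bf n}$. Since $\sum\rho_i^2=1$, every mode is good for some $i$.

Fix $i$ and the indices $n_j$, $j\neq i$. Write $n=n_i$, $\omega_n=\omega_{i,n}$, $\lambda^2=\sum_{j\neq i}\omega_{j,n_j}^2$ and $\Omega_n=(\omega_n^2+\lambda^2)^{1/2}$. The corresponding component of $F^{(i)}v$ is
$$f(t)=\sum_{n,\pm}\frac{F_{i,n}}{\Omega_n}\,y_n^\pm e^{\pm i\Omega_nt},\qquad|F_{i,n}|\asymp\omega_n.$$
We claim that
\begin{equation}\label{good}
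\sum_{n\ {\rm good},\,\pm}|y_n^\pm|^2\leq C\int_0^T|f|^2dt+\frac1{2d}\sum_{n,\pm}|y_n^\pm|^2.
\end{equation}
Summing (\ref{good}) over the fixed indices and over $i$ proves the theorem.

Choose $\rho<\rho_i$, $\gamma<2\pi/T_{*,i}$ and $\delta>0$ with $T-2\delta>2\pi/(\rho\gamma)>0$. By convexity,
$$\Omega_{n+1}-\Omega_n\geq\frac{\omega_n}{\Omega_n}(\omega_{n+1}-\omega_n).$$
So the modes with $\omega_n\geq\rho\Omega_n$ and $n\geq n_0$ have gaps at least $\rho\gamma$, where $n_0$ is given by Theorem \ref{tspec} (3).

Suppose first that $\lambda\geq\lambda_0$, with $\lambda_0$ large. Then $\omega_n\geq\rho\Omega_n$ implies $n\geq n_0$, by Lemma \ref{llow}. Call the modes with $\omega_n<\rho\Omega_n$ {\it bad}. There are $O(\lambda)$ of them, and they satisfy $\Omega_n/\lambda\leq R:=(1-\rho^2)^{-1/2}$. The good modes satisfy $\Omega_n/\lambda\geq R':=(1-\rho_i^2)^{-1/2}>R$. Take a Schwartz function $\phi$ with $\widehat\phi=1$ on $[-R,R]$ and $\widehat\phi=0$ outside $(-R',R')$, and put
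$$\widetilde f(t)=f(t)-\int_{-\delta}^\delta\lambda\phi(\lambda s)f(t-s)\,ds.$$
Then $\|\widetilde f\|_{L^2(\delta,T-\delta)}\leq C\|f\|_{L^2(0,T)}$. The coefficient of $e^{\pm i\Omega_nt}$ is multiplied by $1-\widehat\phi(\pm\Omega_n/\lambda)+O(1/\lambda)$. This factor has modulus at least $1/2$ for good modes, and it is $O(1/\lambda)$ for bad modes. By the Cauchy--Schwarz inequality, the bad part of $\widetilde f$ is at most $C\lambda^{-1/2}(\sum|y_n^\pm|^2)^{1/2}$ in modulus. We apply Lemma \ref{lingham} on $(\delta,T-\delta)$ to the rest of $\widetilde f$. This gives (\ref{good}) with $C/\lambda$ in place of $1/(2d)$, and we fix $\lambda_0$ so that $C/\lambda_0\leq1/(2d)$.

If $\lambda<\lambda_0$, then $\omega_n/\Omega_n\geq c$ for all $n$, and only boundedly many modes are bad. Lemma \ref{lingham} then applies directly to $f$ and gives (\ref{good}) without the last term.\endpf

\begin{remark}
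Our results do not decide whether $K_h(T_*)$ stays bounded. Nor do we claim that the time in Theorem $\ref{t4}$ is optimal for every choice of the factors.
\end{remark}

\end{document}
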